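# Preprocessing and Subadditive Duality in Integer Programming: What Can and Cannot Be Undone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small optimal subadditive dual function of a preprocessed integer program yields a small one for the original program. For reduced cost fixing, and for affine reductions with short cutting-plane justifications, we give formulas that do this. For the standard rule that adds $x_j\le 1$ when larger values are never needed, we prove that it is impossible. We construct programs with $n$ columns that have Chvátal dual functions of polynomial size after this rule. Before it, every optimal dual function needs a monotone circuit of size $2^{\Omega(n^{1/6})}$, and every branch-and-cut tree with arbitrary split disjunctions has $2^{\Omega(n^{1/6}/\log n)}$ leaves. Both gaps remain superpolynomial for pure set covering, although there the bounds $x\le\mathbf 1$ change neither the LP value nor the number of rounds of cuts needed. Assuming that learning with errors is hard for polynomial-size circuits, a superpolynomial gap holds for general integer programs under any encoding of the dual function.

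## 1 Introduction

An LP solver preprocesses its input, solves the reduced problem, and then returns an optimal dual vector of the problem it was given. This last step is called dual postsolve. Reduced costs, sensitivity analysis and column generation rely on it, since they all refer to the original rows and columns.

This paper asks whether dual postsolve is possible for IPs. Consider
$$z=\min\{cx: Ax\ge b,\ x\in\mathbb Z^n_+\},\tag{1}$$
where $A=(a_1,\dots,a_n)\in\mathbb Z^{m\times n}$, the vectors $b,c$ are integral, and $z$ is finite. An equation is written as two inequalities. The role of the dual vector is played by a function, see Johnson (1973) and Wolsey (1981).

**Definition 1.** *A function $F:\mathbb Z^m\to\mathbb R$ is feasible for $c$ if it is nondecreasing, $F(0)=0$, $F(d+d')\le F(d)+F(d')$ for all $d,d'$, and $F(a_j)\le c_j$ for all $j$. It is an optimal subadditive function (OSF) if also $F(b)=z$.*

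A feasible function satisfies
$$F(d)\le cx\qquad\text{whenever } x\in\mathbb Z^n_+ \text{ and } d\le Ax.\tag{2}$$
An OSF always exists, but it is useful only if it can be stored and evaluated. Klabjan (2002) introduced the generator functions for this purpose and computed them for set partitioning problems. They have since been extended to mixed-integer programs, see Angulo et al. (2024). Klabjan's algorithm starts by preprocessing, and he shows how to carry a generator OSF back through the set partitioning rules that he uses.

General solvers use many more rules, see Achterberg et al. (2020). Some of them are dual reductions, which discard feasible solutions but keep an optimal one. One of the simplest is dual bound strengthening, which we call capping.

**Definition 2.** *Let $c_j\ge0$. Suppose that every row with $a_{ij}>0$ holds for all $x$ that have $x_j=1$ and respect the current variable bounds. Capping $x_j$ means adding the row $-x_j\ge-1$.*

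Capping preserves $z$, since $x_j$ can be replaced by $\min\{x_j,1\}$. It is the reason why the variables of a set covering problem may be declared binary.

Existing work does not say whether such a rule can be undone. The dual postsolve described by Bestuzheva et al. (2021) is for LPs. Hoen et al. (2024) certify IP preprocessing, but they justify dual reductions by a redundance rule, which does not produce a dual function. Redundance rules in full generality are known to be exponentially stronger than cutting planes, see Buss and Thapen (2021). That separation uses repeated symmetry arguments that exchange many variables. We know of no separation for a rule as weak as capping.

We show that one pass of capping cannot be undone efficiently.

- There are IPs that have a Chvátal OSF of polynomial size after capping. Before capping, every OSF needs a monotone circuit of size $2^{n^{\Omega(1)}}$. So does every branch-and-cut tree, even with arbitrary split disjunctions (Theorem 3).
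- For pure set covering both gaps are still superpolynomial (Theorem 4). Thus cuts alone on the binary formulation can outperform every branch-and-cut tree for the general integer formulation of the same instance.
- If learning with errors is hard for polynomial-size circuits, there are IPs with a Chvátal OSF of polynomial size after capping and no efficiently evaluable OSF of any form before it (Theorem 5).

Many other rules can be undone. We give a formula for affine reductions with short justifications (Theorem 1), and another for the extended reduced cost fixing of Klabjan (Theorem 2). Each evaluates the dual function of the reduced problem once.

Section 2 contains the positive results. Section 3 proves the unconditional lower bounds, and Section 4 treats arbitrary encodings. We end the introduction with the method on which the lower bounds build.

### The Interpolation Method

Let $x',x''\in\mathbb Z^n_+$ satisfy $cx'+cx''<z$. By subadditivity and (2), every OSF satisfies
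$$F(b-Ax')\ \ge\ z-cx'\ >\ cx''\ \ge\ F(Ax'').\tag{3}$$
An OSF therefore separates two families of vectors, and it is hard to evaluate whenever these families are hard to separate. This is the dual function form of the interpolation method of Krajíček (1997) and Pudlák (1997). Pudlák applied it to cutting planes, with $x'$ describing a clique and $x''$ a coloring. Dash (2010) extended it to split cuts, and Gläser and Pfetsch (2024) to branching on general disjunctions.

The method fails once a proof may use products of variables, see Pudlák (1999). Our starting point is that capping creates products. If $u$ belongs to $x'$ and $w$ to $x''$, the variable $y=u+w$ is of no help to a proof. Its capped version is $u+w-uw$.

For set covering this observation is not enough. Covering rows cannot bound $y$ from above, and the objective leaves enough slack to cancel every nonzero product. We overcome this with an error-correcting code.

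## 2 Preprocessing Steps That Can Be Undone

A *cut* for a linear system is an inequality $\pi x\ge\lceil\beta\rceil$, where $\pi$ is integral and $\pi x\ge\beta$ holds for all real solutions. A *derivation* of an inequality adds cuts one at a time until the system implies the inequality. A *refutation* adds cuts until there is no real solution. Both remain valid if the system is strengthened.

Suppose that $\pi x\ge\pi_0$ is derived from $Ax\ge b$, $x\ge0$ with $t$ cuts. The Farkas multipliers of the $i$th cut define a function
$$G_i(d)=\Big\lceil\lambda^id+\sum_{l<i}\mu^i_lG_l(d)\Big\rceil,\qquad \lambda^i,\mu^i\ge0.$$
A final nonnegative combination gives a *Chvátal function* $G$ that is feasible for $\pi$ and has $G(b)\ge\pi_0$, see Nemhauser and Wolsey (1988). Its size is $O((t+1)(m+t))$. Throughout, size counts operations and not bits.

We build derivations with the following lemma. Part (a) is due to Cook et al. (1987), and the other parts are standard consequences.

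**Lemma 1.** *Let $\Sigma$ be a linear system and let $\pi,\pi_0$ be integral.*

*(a) If $\Sigma$ implies $\pi x\ge\pi_0-1$, and $\Sigma\cup\{\pi x\le\pi_0-1\}$ has a refutation with $t$ cuts, then $\pi x\ge\pi_0$ has a derivation from $\Sigma$ with at most $t+1$ cuts.*

*(b) If in (a) $\Sigma$ only implies $\pi x\ge\pi_0-\omega$ for a positive integer $\omega$, then $\omega(t+1)$ cuts suffice.*

*(c) Suppose that $\Sigma$ implies $0\le x\le\mathbf1$, and that it implies $\pi x\ge\pi_0$ after every 0/1 fixing of $h$ given variables. Then $2^h(\|\pi\|_1+1)$ cuts suffice.*

*Proof.* (a) The refutation takes place on the face $\pi x=\pi_0-1$. Suppose that the face is nonempty and that $\gamma x\ge\beta$ holds on it. By LP duality, $\gamma x+M(\pi x-\pi_0+1)\ge\beta$ holds on the whole polyhedron for a large integer $M$. Rounding it gives a cut with the same effect on the face as $\gamma x\ge\lceil\beta\rceil$. After at most $t$ such cuts the face is empty, and then $\pi x\ge\pi_0$ is a cut.

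(b) Apply (a) $\omega$ times.

(c) By induction on $h$, the system $\Sigma\cup\{\pi x\le\pi_0-1\}$ has a refutation with $2^h-1$ cuts: refute $x_j=0$, obtain $x_j\ge1$ by (a), and refute $x_j=1$. Now apply (a) repeatedly. Over the cube, $\pi x$ ranges in an interval of length $\|\pi\|_1$, so $\|\pi\|_1+1$ applications are enough. ∎

### 2.1 Affine Steps and Reduced Cost Fixing

Suppose that a step replaces (1) by a problem with data $A',b',c'$ and value $z-\zeta$. We call the step *affine* if there are an integral matrix $T$ and an integral vector $\tau$ such that
$$A'(Tx+\tau)\ge b',\qquad Tx+\tau\ge0,\qquad cx\ge c'(Tx+\tau)+\zeta\tag{4}$$
have derivations from the constraints of (1). The *length* of the step is the total number of cuts in these derivations.

The derivations give vectors of Chvátal functions $G,\Lambda$ and a Chvátal function $H$. They are feasible for the rows of $A'T$, the rows of $T$, and $c-c'T$, respectively. They satisfy $G(b)\ge b'-A'\tau$, $\Lambda(b)\ge-\tau$ and $H(b)\ge c'\tau+\zeta$. By rounding up we may take $G$ and $\Lambda$ integer valued.

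**Theorem 1.** *If $F'$ is any OSF after an affine step, then*
$$F(d)=c'\Lambda(d)+F'\big(G(d)-A'\Lambda(d)\big)+H(d)$$
*is an OSF before it.*

*Proof.* The function $\Phi(g,l)=c'l+F'(g-A'l)$ is subadditive and nondecreasing in $g$. It is also nondecreasing in $l$, because $F'(d)\le F'(d-a'_j)+c'_j$. Hence $F=\Phi(G,\Lambda)+H$ is nondecreasing and subadditive, and $F(0)=0$. With $T_j$ the $j$th column of $T$,
$$F(a_j)\le\Phi(A'T_j,T_j)+c_j-c'T_j=c_j .$$
Finally, $F(b)\ge\Phi(b'-A'\tau,-\tau)+c'\tau+\zeta=F'(b')+\zeta=z$. ∎

Since $F'$ is evaluated once, the overheads of successive steps add. Each overhead is polynomial in the dimensions and in the length of the step.

The usual set partitioning rules are affine. Removing a dominated row, together with the columns that it forces to zero, has length 0. So does removing a column that is a sum of other columns of no larger total cost. Removing a column $j$ for which $x_j=1$ makes the LP infeasible has length at most 1.

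**Theorem 2 (Undoing reduced cost fixing).** *Let $G$ be feasible for $c$ and put $\gamma=z-G(b)$. Delete any columns with $c_j-G(a_j)\ge\gamma$. If $F'$ is feasible for the remaining columns and $F'(b)\ge z$, then*
$$F=\max\{G,\ \min\{F',\,G+\gamma\}\}$$
*is an OSF for all the columns.*

*Proof.* We have $\gamma\ge0$. The function $\phi(g,f)=\max\{g,\min\{f,g+\gamma\}\}$ is nondecreasing. It equals $g+\min\{\gamma,(f-g)^+\}$, so it is subadditive. Thus $F=\phi(G,F')$ is nondecreasing and subadditive, with $F(0)=0$ and $F(b)=z$. On a remaining column use $F\le\max\{G,F'\}$, and on a deleted column use $F\le G+\gamma$. ∎

Restoring deleted columns is the most expensive stage of the algorithm of Klabjan (2002). For columns deleted by reduced cost, Theorem 2 does it with three operations. The price is that $F$ need not be a generator function.

### 2.2 Caps in Set Covering

Capping is justified by the nonlinear map $x_j\mapsto\min\{x_j,1\}$, so Theorem 1 does not apply to it. For set covering it can still be undone when the derivation is shallow. A derivation has $h$ *rounds* if its cuts form $h$ groups, each consisting of cuts for the system obtained after the preceding groups.

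**Proposition 1.** *Consider a feasible set covering problem with $c\ge0$. Suppose that $cx\ge z$ is derived from $Ax\ge\mathbf1$, $0\le x\le\mathbf1$ with $t\ge1$ cuts in $h$ rounds. Then it can be derived without the upper bounds in $h$ rounds, with at most $(2t(n+1))^h$ cuts.*

*Proof.* The *restriction* of an inequality to a set $Z$ is obtained by substituting $x_j=1$ for all $j\in Z$.

We may assume that all cuts have nonnegative coefficients. Indeed, if the cuts of the earlier rounds do, then the current polytope is upward closed in the cube. Restricting a cut to its negative coefficients then gives another cut, which together with $x\le\mathbf1$ implies the original one.

Let $\pi\ge0$ and let $\pi x\ge\beta$ hold after $i$ rounds. By LP duality there are a nonnegative combination $\sigma x\ge\sigma_0$ of rows and cuts, and a vector $\mu\ge0$, such that
$$\sigma-\mu\le\pi,\qquad \sigma_0-\mu\mathbf1\ge\beta .$$
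Since $\pi\ge0$, we may take $\mu\le\sigma$. Restrict $\sigma x\ge\sigma_0$ to $\{j:\mu_j>\theta\sigma_j\}$ and average over $\theta\in(0,1)$. The result is $(\sigma-\mu)x\ge\sigma_0-\mu\mathbf1$.

So $\pi x\ge\beta$ follows from $x\ge0$ and at most $n+1$ restrictions of each row and cut. A restricted row is unchanged or trivial. A restricted cut is the rounding of an inequality with nonnegative coefficients that holds after $i-1$ rounds. The number $N_i$ of cuts needed therefore satisfies $N_0=0$ and $N_i\le t(n+1)(N_{i-1}+1)$, and these cuts form $i$ rounds. ∎

The same proof shows that the caps change neither the LP value nor the Chvátal rank of the objective. In the next section we show that they do change the number of cuts.

## 3 A Preprocessing Step That Cannot Be Undone

We first define the two models to which the lower bounds apply.

A *monotone circuit* of size $S$ is a sequence $g_1,\dots,g_S$ of functions from $\mathbb Z^m$ to totally ordered sets. The first $m$ are the coordinates and the last is the output. Every $g_i$ with $i>m$ has two predecessors $g_j,g_l$, where $j,l<i$, such that for all $d,d'$
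$$g_i(d)>g_i(d')\quad\Longrightarrow\quad g_j(d)>g_j(d')\ \text{ or }\ g_l(d)>g_l(d').\tag{5}$$
Any nondecreasing function of two earlier values satisfies (5). Sums, nonnegative multiples, ceilings, maxima and minima are all allowed. The intermediate functions need not be subadditive.

A *branch-and-cut tree* starts from the system $Ax\ge b$, $x\ge0$, $cx\le z-1$. Each inner node splits into $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, for arbitrary integral $\pi,\pi_0$. The system at each leaf has no real solution. This covers global and local split cuts, because a cut can be imposed by branching on it and closing the violated side with its disjunction.

**Theorem 3.** *For infinitely many $n$ there is an IP with $n$ columns, $O(n^2)$ rows, entries in $\{0,\pm1\}$ and polynomially bounded costs, with the following properties.*

*(i) All variables can be capped in one pass. After that, $cx\ge z$ has a derivation with $n^{O(1)}$ cuts, so there is a Chvátal OSF of polynomial size.*

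*(ii) Before capping, every monotone circuit that computes an OSF has size $2^{\Omega(n^{1/6})}$.*

*(iii) Before capping, every branch-and-cut tree has $2^{\Omega(n^{1/6}/\log n)}$ leaves.*

**Theorem 4.** *The same holds for set covering problems, with the bounds in (ii) and (iii) replaced by $n^{\Omega(\log n/\log\log n)}$ and $n^{\Omega(\log n/(\log\log n)^2)}$.*

Section 3.1 gives the problems. Parts (i), (ii) and (iii) of both theorems are proved in Sections 3.2, 3.3 and 3.4.

### 3.1 The Problems

Let $V$ consist of $k$ disjoint parts $V_1,\dots,V_k$ of $\ell$ vertices each, and let there be $q=k-1$ colors. For each vertex $v$ and color $h$ we have variables $u_v,\bar u_v,w_{vh},\bar w_{vh},y_{vh}$. The rows are
$$u_v+\bar u_v\ge1,\qquad w_{vh}+\bar w_{vh}\ge1,\qquad \sum_{v\in V_i}u_v\ge1,\qquad\sum_hw_{vh}\ge1,\tag{6}$$
$$\bar u_v+\bar u_{v'}+\bar w_{vh}+\bar w_{v'h}\ge1\qquad(v\ne v'),\tag{7}$$
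$$y_{vh}+\bar u_v\ge1,\qquad y_{vh}+\bar w_{vh}\ge1.\tag{8}$$
Let $\sigma(x)$ be the sum of the left-hand sides in (6), and let $\sigma_0$ be the number of these rows. Put
$$Y=kq+k\ell,\qquad M=Y+1,\qquad z_0=M\sigma_0+Y .$$
We now add one more variable $x_0$ to the left-hand side of every row in (6)–(8), and minimize
$$M\sigma(x)+\sum_{v,h}y_{vh}+(z_0+1)x_0 .$$
This is a set covering problem, which we call $C$. The problem $C^+$ has the additional rows
$$u_v+w_{vh}-y_{vh}\ge0.\tag{9}$$
Both problems have $n=\Theta(k^2\ell)$ columns and $O(n^2)$ rows.

For Theorem 3 we take $C^+$ with $\ell=k$, so that $n=\Theta(k^3)$. For Theorem 4 we take $C$ with $\ell=\rho^k$, where $\rho$ is a prime between $k^2$ and $2k^2$. Then $n=\ell^{1+o(1)}$ and $k=\Theta(\log n/\log\log n)$. In both cases $k$ is large.

Every variable of $C$ can be capped. In $C^+$ we cap the variables $y_{vh}$ first. Row (9) then holds whenever $u_v=1$ or $w_{vh}=1$, so all other variables can be capped too.

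Taking $x_0=1$ alone gives a solution of cost $z_0+1$. The derivations below show that it is optimal.

### 3.2 Short Derivations After Capping

We refute the system consisting of the rows, the bounds $0\le x\le\mathbf1$ and the inequality $cx\le z_0$, using $n^{O(1)}$ cuts. Since $cx\ge0$ and $z_0=n^{O(1)}$, Lemma 1(b) then gives part (i).

Both $x_0\le0$ and $\sigma(x)\le\sigma_0$ are cuts. After adding them, the rows (6) hold with equality and $\sum y_{vh}\le Y$. Define the integral linear forms
$$p_{vh}=u_v+w_{vh}-y_{vh},\qquad p(U)=\sum_{v\in U}\sum_hp_{vh}\quad(U\subseteq V).$$
The cap on $y_{vh}$, the rows (8) and the identity $\sum_{v,h}(u_v+w_{vh})=Y$ give
$$u_v+w_{vh}-1\le p_{vh}\le\min\{u_v,w_{vh}\},\qquad p(V)\ge0.\tag{10}$$

**Lemma 2.** *For any $U\subseteq V$, the inequality $p(U)\le q$ has a derivation with at most $q|U|^2$ further cuts.*

*Proof.* Fix a color $h$. By (7) and (10),
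$$2(p_{vh}+p_{v'h})\le u_v+u_{v'}+w_{vh}+w_{v'h}\le3,$$
so $p_{vh}+p_{v'h}\le1$ is a cut.

Order $U$. We derive $\sum_{v\in I}p_{vh}\le1$ for every interval $I$, by induction on its length. This is known for $|I|\le2$. Otherwise, add the inequalities for $I$ without its first vertex, for $I$ without its last vertex, and for the pair of end vertices. The sum is $2\sum_{v\in I}p_{vh}\le3$, which we round. Finally take $I=U$ and sum over the colors. ∎

The proof does not use $p_{vh}\ge0$, which can fail in $C$.

Next define the *deficit* $\varepsilon_v=u_v-\sum_hp_{vh}$. Writing $u(U)$ and $\varepsilon(U)$ for sums over $U$, we have $p(U)=u(U)-\varepsilon(U)$. If $u_v=1$, then (10) gives $p_{vh}=w_{vh}$ for all $h$. Hence, for real solutions,
$$u_v=1\quad\Longrightarrow\quad\varepsilon_v=0.\tag{11}$$
If $u_v=0$, then (10) gives $\varepsilon_v\ge0$. By Lemma 1(c) we derive $\varepsilon_v\ge0$ with $O(k)$ cuts for each $v$.

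*The problem $C^+$.* Here (9) says $p_{vh}\ge0$, so $u_v=0$ also implies $\varepsilon_v=0$. Lemma 1(c) gives $\varepsilon_v\le0$ for all $v$. Then $p(V)=k$, which contradicts Lemma 2. This proves Theorem 3(i).

*The problem $C$.* Here $p(V)\ge0$ only gives
$$\varepsilon(V)\le k.\tag{12}$$
The deficits can thus cancel all $k$ chosen vertices. We look for a set $U$ that contains the chosen vertices and avoids the deficits. Branching on the chosen vertices would take $\ell^k$ cases. We branch instead on the superimposed code of Kautz and Singleton (1964).

Identify each part with the polynomials $f$ of degree less than $k$ over $\mathbb F_\rho$. A *cell* of the part is a set $\{f:f(\xi)=\eta\}$ with $\xi,\eta\in\mathbb F_\rho$. Each part has $\rho^2$ cells. Each vertex lies in $\rho$ cells, and two distinct vertices share at most $k-1$ cells. For every cell $W$ the system implies $p(W)\le u(W)\le1$.

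**Lemma 3.** *Let $t_k=q(k\ell)^2$ and $t_{i-1}=\rho^2(t_i+1)+\ell$. For $0\le i\le k$ and any cells $W_1\subseteq V_1,\dots,W_i\subseteq V_i$, the system together with $p(W_1)\ge1,\dots,p(W_i)\ge1$ has a refutation with at most $t_i$ cuts.*

*Proof.* For $i=k$ apply Lemma 2 to $U=W_1\cup\dots\cup W_k$, for which $p(U)\ge k$.

Assume the claim for $i$, and fix $W_1,\dots,W_{i-1}$. For each cell $W$ of $V_i$, the claim refutes $p(W)\ge1$. By Lemma 1(a) we derive $p(W)\le0$ with $t_i+1$ cuts. After $\rho^2(t_i+1)$ cuts we therefore have $u(W)\le\varepsilon(W)$ for all cells of $V_i$.

Suppose that a real solution now has $u_v=1$ for some $v\in V_i$. Sum these inequalities over the $\rho$ cells containing $v$. By (11) the vertex $v$ has no deficit, and every other vertex is counted at most $k-1$ times. With (12) we get
$$\rho\le(k-1)\,\varepsilon(V)\le k(k-1),$$
which is false. Hence $u_v\le0$ is a cut for every $v\in V_i$. These $\ell$ cuts contradict $u(V_i)=1$. ∎

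Taking $i=0$ gives a refutation with $O(\rho^{2k}t_k)=O(k^3\ell^4)$ cuts. This proves Theorem 4(i).

### 3.3 A Lower Bound for Monotone Circuits

We return to the uncapped problems. A *transversal* $K$ contains one vertex from each part. A *coloring* $\chi$ gives each vertex one of the $q$ colors. Define vectors $x^K$ and $x^\chi$ as follows, where $[\cdot]$ is the indicator and all other coordinates are zero:
$$x^K:\quad u_v=y_{vh}=[v\in K],\quad\bar u_v=1-u_v;$$
$$x^\chi:\quad w_{vh}=y_{vh}=[\chi(v)=h],\quad\bar w_{vh}=1-w_{vh}.$$
The sum $x^K+x^\chi$ costs $z_0=z-1$ and satisfies (6), (8) and (9). It violates the row (7) for $v,v',h$ exactly when $v,v'\in K$ and $\chi(v)=\chi(v')=h$. It would also violate the caps, since some $y_{vh}$ equal 2.

Let $\hat Ax\ge\hat b$ consist of the rows (7) and any rows that all the sums $x^K+x^\chi$ satisfy. For a function $g$ write $g(K)=g(\hat b-\hat Ax^K)$ and $g(\chi)=g(\hat Ax^\chi)$. A monotone circuit is *separating* if its output has $g(K)>g(\chi)$ for all $K$ and $\chi$. By (3), every monotone circuit for an OSF is separating.

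The next lemma is a version of the known lower bounds for cliques against colorings, see Alon and Boppana (1987) and Pudlák (1997). We need it for unusually small $k$, so we include a proof. It follows the bottleneck counting method of Haken and Cook (1999), as developed by Jukna (1999) and Sokolov (2024).

**Lemma 4.** *Let $r,s\ge2$ be integers with $2r\le q$, and let $\gamma=\prod_{j=0}^{2r-1}(1-j/q)$. Every separating circuit has size at least*
$$\min\big\{(\ell/(2s))^r,\ \gamma e^{\gamma s/(2r)}\big\}.$$

*Proof.* Call a pair $(K,\chi)$ *open* at $g$ if $g(K)>g(\chi)$. A vertex set $J$ *settles* the pair if two vertices of $J\cap K$ have the same color. We go through the circuit in order and discard transversals and colorings, so that for every processed $g$ the following hold.

- (A) Each surviving $K$ has a subset of size at most $r$ that settles all its open pairs with surviving colorings.
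- (B) Each surviving $\chi$ has a vertex set of size at most $s$ that settles all its open pairs with surviving transversals.

At a coordinate, a pair is open exactly when $x^K+x^\chi$ violates that row, so two vertices suffice. At a later $g$, every open pair is open at a predecessor, by (5). Taking unions gives settling sets $I(K)\subseteq K$ and $J(\chi)$ of sizes at most $2r$ and $2s$. Call a survivor *wide* if (A) or (B) fails for it at $g$. We bound the number of wide survivors and then discard them all.

*Wide transversals.* For a vertex set $I$ with $|I|<r$, let $\chi_I$ minimize $g$ among the surviving colorings that are injective on $I$. Let $K\supseteq I$ be wide. Then $I$ fails to settle some open pair $(K,\chi)$, so $\chi_I$ exists and $(K,\chi_I)$ is open. This pair is settled by $J(\chi_I)$, and therefore $K$ contains a vertex of $J(\chi_I)\setminus I$.

Start from $I=\emptyset$ and repeat this $r$ times. Every wide $K$ contains one of at most $(2s)^r$ fixed sets of $r$ vertices. So at most a fraction $(2s/\ell)^r$ of all transversals is wide.

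*Wide colorings.* Expose a uniformly random coloring $\chi$ in rounds, and let $J$ be the set exposed so far. Among the surviving transversals $K$ for which $\chi$ is injective on $K\cap J$, choose one that maximizes $g$. Stop if there is none. Otherwise expose $I(K)$, and stop if $\chi$ is injective on $I(K)$. The choice of $K$ depends only on exposed colors, and $\chi$ is already injective on $I(K)\cap J$. So each round stops with conditional probability at least $\gamma$.

Suppose that $\chi$ is wide and $|J|\le s$. Then $J$ fails to settle some open pair $(K',\chi)$. Hence $K$ exists and $(K,\chi)$ is open. The set $I(K)$ settles this pair, so the round does not stop. A wide coloring thus passes at least $s/(2r)$ rounds, and at most a fraction $e^{-\gamma s/(2r)}$ of all colorings is wide.

Now let the circuit have size $S<(\ell/(2s))^r$. Then some $K$ survives to the end. All pairs are open at the output, so by (A) there is a set of at most $r$ vertices on which no surviving coloring is injective. At least a fraction $\gamma$ of the colorings has therefore been discarded, and $Se^{-\gamma s/(2r)}\ge\gamma$. ∎

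For Theorem 3 take $r=\lfloor\sqrt q/2\rfloor$ and $s=\lfloor k/4\rfloor$. Then $\gamma\ge1-\binom{2r}{2}/q\ge1/2$, and the bound is $2^{\Omega(\sqrt k)}=2^{\Omega(n^{1/6})}$.

For Theorem 4 take $r=\lfloor q/4\rfloor$ and $s=\lfloor\sqrt\ell/2\rfloor$. Then $\gamma\ge2^{-k}$ and $\sqrt\ell\ge k^k$, so the second term of the minimum is at least doubly exponential in $k$. The bound is at least $\ell^{r/2}=n^{\Omega(k)}$. This proves part (ii) of both theorems.

### 3.4 From Branch-and-Cut Trees to Circuits

The following argument adapts the monotone binary search of Gläser and Pfetsch (2024). Let $L=\lceil\log_2(\ell^k+1)\rceil$ and $\beta=\log_2(L+2)$.

**Lemma 5.** *A branch-and-cut tree with $S$ leaves for $C$ or $C^+$ yields a separating circuit of size at most $3RS^\beta$, where $R=m+n+1+S$.*

*Proof.* Write the system at a node as $\hat Ax\ge\hat b$, including nonnegativity and the objective row. It has at most $R$ rows. For each node we build a monotone circuit whose output $f$ takes values in $\{0,1\}$ and satisfies
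$$f(d)=0\ \text{ if } d\le\hat Ax^\chi\text{ for some }\chi,\qquad f(d)=1\ \text{ if } d\ge\hat b-\hat Ax^K\text{ for some }K.\tag{13}$$
At the root this is a separating circuit.

At a leaf, take $\lambda\ge0$ with $\lambda\hat A=0$ and $\lambda\hat b>0$, and let $f(d)=[\lambda d>0]$. This has size at most $3R$.

At an inner node, let $f_1$ and $f_2$ belong to the children with the added rows $\pi x\ge\pi_0+1$ and $-\pi x\ge-\pi_0$. By symmetry we may assume that the first child has no more leaves than the second. Choose integers $\theta_1>\dots>\theta_{2^L-1}$ that include all the values $\pi_0-\pi x^K$. Let $i(d)$ be the largest index with $f_1(d,\theta_i+1)=1$, or 0 if there is none. Put $f(d)=0$ if $i(d)=0$, and otherwise
$$f(d)=f_2(d,-\theta_{i(d)}).$$

We check (13). If $d\ge\hat b-\hat Ax^K$, then (13) for $f_1$ gives $i(d)>0$ and $\theta_{i(d)}\le\pi_0-\pi x^K$. Hence $f(d)=1$, by (13) for $f_2$. If $d\le\hat Ax^\chi$ and $i(d)>0$, then (13) for $f_1$ gives $\theta_{i(d)}\ge\pi x^\chi$. Hence $f(d)=0$.

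It remains to compute $i(d)$. Since $f_1$ is nondecreasing, binary search applies. Let $B_j(d)$ be the string of the first $j$ of the $L$ binary digits of $i(d)$, ordered lexicographically. The next digit is $f_1(d,\theta+1)$, for a threshold $\theta$ determined by $B_j(d)$.

Replace every function $g$ in the circuit for $f_1$ by the lexicographically ordered pair $(B_j(d),g(d,\theta+1))$. If $g$ is a coordinate of $d$, the pair satisfies (5) with predecessors $B_j$ and that coordinate. If $g$ is the last coordinate, the pair is an increasing function of $B_j$. Every other pair inherits (5). The output pair is $B_{j+1}$. Finally, $-\theta_{\max\{i(d),1\}}$ is nondecreasing in $B_L$ and can be fed into the circuit for $f_2$.

The sizes therefore satisfy $N\le LN_1+N_2+2\le(L+1)N_1+N_2$. For $0\le\xi\le1/2$ we have $(L+1)\xi^\beta+(1-\xi)^\beta\le1$, because the left-hand side is convex and equals 1 at both ends. Induction on the tree gives the stated bound. ∎

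In Theorem 3 we have $\beta=O(\log n)$, and in Theorem 4 we have $\beta=O(\log\log n)$. Lemmas 4 and 5 now give part (iii), which completes the proofs of both theorems.

## 4 Arbitrary Encodings

A dual function could be easy to evaluate without having a small monotone circuit. To exclude this we use a cryptographic assumption, as Krajíček and Pudlák (1998) did for interpolation. Arteche et al. (2024) used learning with errors in a related way for stronger proof systems. The identity behind our example is the one that makes decryption work in the cryptosystem of Regev (2009).

**Assumption (LWE).** *There are an odd prime $Q$ and positive integers $t,B$, all polynomially bounded in a parameter $\kappa$, with $tB<(Q-1)/2$ and $2^t\ge Q^{\kappa+2}$, and a distribution of integral error vectors $e\in[-B,B]^t$, such that the following holds. For uniform $D\in\mathbb Z_Q^{t\times\kappa}$ and $s\in\mathbb Z_Q^\kappa$, no Boolean circuits of polynomial size distinguish $(D,Ds+e)$ from a uniform pair $(D,h)$ with advantage $1/2$.*

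This follows from the usual nonuniform assumption with polynomial modulus. One can take $Q=\Theta(\kappa^3)$ and Gaussian errors of width $\Theta(\sqrt\kappa)$, truncated at $B=\kappa$.

**Theorem 5.** *Assume LWE. There is a family of IPs with polynomially bounded data that have Chvátal OSFs of polynomial size after one pass of capping, while no OSFs of the original problems can be evaluated by Boolean circuits of polynomial size, even with additive error $1/3$.*

*Proof.* There are *left* unknowns $D_{ij},h_i\in[0,Q-1]$, $r_i\in\{0,1\}$ and $\sigma_0,\dots,\sigma_\kappa\in[0,t]$. There are *right* unknowns $D'_{ij},h'_i,s_j\in[0,Q-1]$, $e_i\in[-B,B]$ and $\tau_i\in[-\kappa Q-1,1]$. We write each unknown as its lower bound plus a sum of binary variables $\xi$. The equations are $D=D'$, $h=h'$, and
$$E_j:=\sum_ir_iD_{ij}-Q\sigma_j=0\quad(j\ge1),\qquad E_0:=\sum_ir_ih_i-Q\sigma_0-\frac{Q-1}2=0,$$
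$$E'_i:=h'_i-\sum_jD'_{ij}s_j-e_i-Q\tau_i=0 .$$
For each set $T$ of two or three binary variables we introduce $y_T\in\mathbb Z_+$ with the rows
$$y_T+\xi\ge1\quad(\xi\in T),\qquad -y_T-\sum_{\xi\in T}\xi\ge-|T|.\tag{14}$$
Call $T$ *mixed* if it contains both left and right variables. If $T$ is not mixed, we also include the row $y_T\le1$. To *linearize* a polynomial, replace each monomial $\prod_{\xi\in T}\xi$ by $p_T=1-y_T$.

The IP consists of these rows, the bounds $\xi\le1$, and the linearized equations. All these variables have cost 0. One more variable $x_0$ has cost 1 and column equal to the right-hand side $b$.

*After capping.* A mixed $y_T$ occurs only in (14), so it can be capped. We refute the capped system with $x_0=0$. By Lemma 1(a) this derives $x_0\ge1$, and it shows that $z=1$.

Fixing the variables of $T$ now forces $p_T$ to equal their product. For $|T|=2$ and $\xi\notin T$, Lemma 1(c) therefore gives
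$$p_T+\xi-1\le p_{T\cup\{\xi\}}\le p_T .$$
Consider the identity
$$E_0-\sum_js_jE_j-\sum_ir_iE'_i-\sum_ir_i(h_i-h'_i)+\sum_{i,j}r_is_j(D_{ij}-D'_{ij})=\sum_ir_ie_i-\frac{Q-1}2+QZ,$$
where $Z=\sum_js_j\sigma_j+\sum_ir_i\tau_i-\sigma_0$.

Its left-hand side is a sum of polynomially many products of an equation with a monomial in at most two binary variables. Each product is multilinear of degree at most three. Once the variables of the monomial are fixed, the system implies that the linearized product is zero. By Lemma 1(c), polynomially many cuts show that the linearized right-hand side is zero.

The linearization of $\sum_ir_ie_i$ lies in $[-tB,tB]$, because $0\le p_{\{r_i,\xi\}}\le r_i$. So the linearization of $Z$, which is an integral affine form, lies strictly between 0 and 1. One more cut completes the refutation.

*Before capping.* Given a pair $(D,h)$, define a vector $d$ as follows.

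- On rows that contain only left variables and $x_0$, it equals $b$. On rows that contain only right variables and $x_0$, it is 0.
- On the rows $\pm(D-D')\ge0$ and $\pm(h-h')\ge0$, it equals $\pm D$ and $\pm h$.
- For mixed $T$, on the row $y_T+\xi\ge1$ it is 1 if $\xi$ is left and 0 otherwise. On the last row of (14) it is minus the number of left variables in $T$.

Suppose that the left equations have a solution with these values of $D$ and $h$. Set all right variables and $x_0$ to zero. For mixed $T$, let $y_T$ be the sum of $1-\xi$ over the left variables $\xi\in T$. This gives $x$ with $Ax\ge d$ and $cx=0$, so every OSF has $F(d)\le0$ by (2). In the same way, a solution of the right equations with $D'=D$ and $h'=h$ gives $F(b-d)\le0$, and hence $F(d)\ge1$.

The second case always occurs for $h=Ds+e \bmod Q$. For uniform $(D,h)$, the vectors $(rD,rh) \bmod Q$ with $r\in\{0,1\}^t\setminus\{0\}$ are uniform and pairwise independent. By Chebyshev's inequality, one of them equals $(0,\dots,0,(Q-1)/2)$ with probability at least $1-Q^{\kappa+1}/(2^t-1)=1-o(1)$. Then the first case occurs. Evaluating $F(d)$ to within $1/3$ would thus distinguish the two distributions. ∎

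Two questions remain open. For pure set covering our gap is quasi-polynomial, and we do not know whether it can be exponential. By Proposition 1, an exponential gap would require derivations with $n^{\Omega(1)}$ rounds. We also do not know whether Theorem 5 holds for set covering.
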